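# Sizing Virtual Nodes: Long-Range Mixing Determines the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual node (VN) lets a message passing neural network (MPNN) exchange global information through one pooled vector per layer. Sensitivity analysis gives necessary conditions for such a model to solve a task. We prove a converse. Consider a graph-level task on a sparse graph with Gaussian node features. Its *residual mixing* is what remains of its Hessian after we discard the interactions between nearby nodes and subtract, separately at each input, a matrix of rank $r$. We show that a VN of width $O(r)$ achieves mean squared error at most half the squared residual mixing, up to an arbitrarily small additive term. Neither the depth nor the implied constant depends on the number of nodes, the feature dimension or the commute times. The factor one half and the linear width are both optimal. A matching lower bound then characterizes the smooth tasks that can be solved at any given order of width. We also determine what a VN adds to global pooling: for tasks of degree $D$, it lowers the worst-case width from $\Theta(r^{D-1})$ to $\Theta(r)$. The main tool is an approximate Gomory–Hu theorem for tensors.

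## 1 Introduction

MPNNs (Gilmer et al., 2017) move information along edges and can fail when a task couples distant nodes, a phenomenon known as oversquashing (Alon & Yahav, 2021). Graph Transformers (GTs) address it by connecting all pairs of nodes. A VN is much cheaper, since it only pools one vector and broadcasts it. The basic question is for which tasks the cheaper mechanism is enough, and how wide the pooled vector has to be.

**Mixing.** Southern et al. (2025) approached this question through derivatives. They computed how a VN changes commute times, and hence the bounds of Di Giovanni et al. (2024) on *mixing*, the Hessian of a graph-level output. They attributed the remaining gap to GTs to the uniform way in which a VN treats distant nodes. Arguments of this kind restrict the derivatives of a network. They do not show that a task with suitable derivatives can be solved.

We show that the spectrum of the long-range mixing answers the question in both directions. For a quadratic task, one can simply pool the leading eigenvectors of the long-range Hessian. For a general task these eigenvectors depend on the entire input, so no node knows them. It is then unclear that a low-rank Hessian yields any computation at all.

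**Contributions.**

- In Section 3 we prove that approximate long-range rank $r$ suffices for a VN of width $O(r)$. We also prove that it is necessary, which characterizes the smooth tasks solvable at each order of width.
- In Section 4 we show that the bound is sharp and use it to identify when a GT can be replaced by a VN. We also find the exact polynomial gap between a VN and a global readout.
- In Appendix B we prove a structure theorem for tensors. Approximate low-rank decompositions, given separately for different pairs of indices, can be merged into a sum of tree tensor networks. The rank grows by a constant factor and the squared errors add.

## 2 Preliminaries and Related Work

**Graph-Level Tasks.** Let $G=(V,E)$ have $n$ nodes with features $x_i\in\mathbb R^d$. We take $x=(x_i)_{i\in V}$ to be standard Gaussian and write $\|Z\|^2=\mathbb E|Z|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. A *task* is a function $f$ in the Gaussian Sobolev space $W^{2,2}$. We write $f=\sum_p f_p$ for its expansion by Hermite degree and $f_{\le D}$ for the truncation at degree $D$. Then $\|\nabla^2f\|^2=\sum_p p(p-1)\|f_p\|^2$.

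**MPNNs With Virtual Nodes.** Each node starts from $h_i^{(0)}=(x_i,\mathsf{pe}_i)$, where the positional encodings $\mathsf{pe}_i$ are distinct. For $\ell=1,\dots,m$,

$$
u_i^{(\ell)}=\mathsf{up}^{(\ell)}\Big(h_i^{(\ell-1)},\sum_{j\in N_i}\psi^{(\ell)}\big(h_i^{(\ell-1)},h_j^{(\ell-1)}\big)\Big),\qquad
z^{(\ell)}=\sum_{i\in V}\phi^{(\ell)}\big(u_i^{(\ell)}\big)\in\mathbb R^w,\qquad
h_i^{(\ell)}=\big(u_i^{(\ell)},z^{(\ell)}\big).
\tag{1}
$$

The output is $g(x)=\rho(z^{(1)},\dots,z^{(m)})$, and all maps are $C^2$. We call $w$ the *width*. We do not restrict the dimension of the node states, so $w$ measures only the global channel. A *readout network* is one with $\phi^{(\ell)}=0$ for $\ell<m$, that is, an ordinary MPNN with final pooling.

With sum or mean aggregation, both the standard VN and the variant $\mathrm{VN}_G$ of Southern et al. (2025) have the form (1), after adding a layer for the readout. Indeed, every node can reconstruct the VN state from the pooled vectors. Conversely, either architecture simulates a layer of (1) with at most three of its own.

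**Sparse Graphs.** Let $\mathsf{hub}_k(G)$ be the least $\beta$ for which each node can be assigned at most $\beta$ nodes, called its hubs, with the following property. Whenever $\operatorname{dist}(i,j)\le k$, some common hub $u$ of $i$ and $j$ satisfies $\operatorname{dist}(i,u)+\operatorname{dist}(u,j)\le k$.

This number is at most the size of the largest ball of radius $k$. It is also at most the weak $k$-colouring number: take the weakly $k$-reachable nodes as hubs and consider the least node on a shortest path. Hence it is bounded in terms of $k$ on every class of bounded expansion (Zhu, 2009), including bounded-degree graphs and planar graphs.

**Earlier Work on VNs.** Cai et al. (2023) simulate self-attention with a VN using either width $O(n^d)$ or depth $O(n)$. Rosenbluth et al. (2024) separate VNs and GTs when one model must handle all graph sizes. Marcoccia (2026) bounds the global memory needed for specific retrieval tasks. These results concern particular targets, while the sensitivity bounds of Topping et al. (2022), Di Giovanni et al. (2024) and Southern et al. (2025) give necessary conditions. We know of no earlier characterization of the width needed for a general task.

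**Hessians and Aggregation.** Abelson (1980) bounded two-party real communication from below by the rank of the mixed Hessian; see Blanc et al. (2026) for recent developments. Our Lemma 3.2 is his argument applied to (1). The closest converse we know is due to Fally & Ligon (2025), who show that exactly low-rank cross-price effects correspond to demand systems with few price aggregators. We need a statement that tolerates error, allows arbitrary local interactions, and computes its aggregators in boundedly many rounds. The sources of our proof techniques are credited in Appendix A.

## 3 MPNN + VN and Residual Mixing

Fix a radius $k$. Let $F_{ij}=1$ if $\operatorname{dist}(i,j)>k$ and $F_{ij}=0$ otherwise. For an $nd\times nd$ matrix $M$, let $F\circ M$ be obtained by multiplying block $(i,j)$ by $F_{ij}$.

**Definition 3.1.** The *residual mixing* of $f$ at radius $k$ and rank $r$ is

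$$
\mathsf{res}_{k,r}(f)=\Big(\mathbb E\inf_{\operatorname{rank}L\le r}\big|F\circ(\nabla^2f(x)-L)\big|^2\Big)^{1/2}.
$$

The infimum is inside the expectation, so the matrices $L$ at different inputs need not be related. Residual mixing is nonincreasing in $k$ and $r$, and

$$
|\mathsf{res}_{k,r}(f)-\mathsf{res}_{k,r}(g)|\le\|\nabla^2(f-g)\|.
\tag{2}
$$

All results of this section are proved in Appendix C. We begin with the easy observation.

**Lemma 3.2.** *If $g$ is computed by (1), then at every input $\nabla^2g=M+L$, where $M$ vanishes on pairs of nodes at distance greater than $2m$ and $\operatorname{rank}L\le 2mw$.*

Our main result reverses this implication and allows the decomposition to be approximate.

**Theorem 3.3.** *For all integers $k,\beta\ge1$ and $D\ge2$, and every $\varepsilon>0$, there is a constant $C$ with the following property. Let $\mathsf{hub}_k(G)\le\beta$, let $f$ be a task on $G$ with any feature dimension, and let $r\ge1$. Then there is a polynomial $g$ of degree at most $D$ such that*

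$$
\|f_{\le D}-g\|^2\le\tfrac12\,\mathsf{res}_{k,r}(f)^2+\varepsilon\|\nabla^2f\|^2,
\tag{3}
$$

*and $g$ is computed by each of the following:*

1. *an MPNN + VN with $k+D$ layers and width at most $Cr$;*
2. *a readout network with $k+1$ layers and width at most $Cr^{D-1}$.*

The function $f-f_{\le D}$ is orthogonal to $f_{\le D}-g$ and has norm at most $\|\nabla^2f\|/D$. Taking $D\ge\varepsilon^{-1/2}$ therefore gives, for every task,

$$
\|f-g\|^2\le\tfrac12\,\mathsf{res}_{k,r}(f)^2+2\varepsilon\|\nabla^2f\|^2.
\tag{4}
$$

The degree bound on $g$ matters. With unrestricted derivatives, a network could store all its inputs in the digits of one pooled number. Here $\|\nabla^2(f_{\le D}-g)\|\le D\|f_{\le D}-g\|$, so the mixing of $g$ is controlled along with its values.

Next we show that small residual mixing is necessary, even if a network is only required to match the values of $f$. Put $\Lambda(f)^2=\sum_p p^3\|f_p\|^2$, a Sobolev seminorm of order three.

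**Proposition 3.4.** *For all $m,\beta\ge1$ and $\eta>0$ there is a constant $C$ with the following property. If $\mathsf{hub}_{2m}(G)\le\beta$, $\Lambda(f)<\infty$, and $g\in W^{2,2}$ is computed with at most $m$ layers and width $w$, then*

$$
\mathsf{res}_{2m,Cw}(f)\le2\Lambda(f)^{2/3}\|f-g\|^{1/3}+\eta\|\nabla^2g\|.
$$

Consider tasks $f_n$ on graphs $G_n$, and integers $r_n\ge1$. We call the tasks *solvable at width $O(r_n)$* if for every $\varepsilon>0$ there are a constant $C$ and networks $g_n$ with at most $C$ layers and width at most $Cr_n$, such that $\|f_n-g_n\|\le\varepsilon$ and $\|\nabla^2g_n\|\le C$. The last condition excludes encodings into digits.

**Theorem 3.5.** *Suppose that $\sup_n\Lambda(f_n)<\infty$ and that $\sup_n\mathsf{hub}_k(G_n)<\infty$ for every $k$. Then the tasks $f_n$ are solvable at width $O(r_n)$ if and only if*

$$
\lim_{K\to\infty}\ \sup_n\ \mathsf{res}_{K,Kr_n}(f_n)=0.
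\tag{5}
$$

Commute times do not appear in (5). This is consistent with the depth bounds of Southern et al. (2025), which restrict the norms of the individual weights. We restrict the regularity of the function being computed.

**Remark (Other Feature Distributions).** Suppose $x_i=\theta_i(y_i)$, where $y$ is standard Gaussian and each $\theta_i$ is a $\lambda$-Lipschitz $C^2$ diffeomorphism onto its image. Uniform features on a cube are an example. Up to a block-diagonal term, $\nabla^2(f\circ\theta)$ equals $(D\theta)^\top\nabla^2f\,D\theta$. Its residual mixing is thus at most $\lambda^2$ times that of $f$ under the law of $x$. Each node can invert $\theta_i$, so Theorem 3.3 applies whenever $f\circ\theta\in W^{2,2}$.

## 4 Comparing VNs With GTs and With Global Readout

The results of this section are proved in Appendix D.

**When a GT Can Be Replaced.** Theorem 3.3 applies to the function computed by a GT, whatever its depth or attention pattern, provided it lies in $W^{2,2}$. Under the assumptions of Theorem 3.5, a family of GTs can be replaced by VNs of bounded width exactly when (5) holds with $r_n=1$.

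This refines the heterogeneity criterion of Southern et al. (2025). If two groups of nodes each attend uniformly to their own group, then the rows of the attention matrix differ greatly, yet pooling two vectors reproduces the layer. A gap requires long-range mixing that is spread over many singular directions, as in the next example.

**Proposition 4.1.** *Let $G$ be a cycle of length $n\ge8m$ with $4\mid n$, let $d=1$, and let*

$$
f(x)=\sqrt{2/n}\,\sum_{i=1}^{n/2}x_ix_{i+n/2}.
$$

*Every polynomial $g$ of degree at most $D$ computed with $m$ layers and width $w$ satisfies*

$$
\|f-g\|^2\ge1-4D^2mw/n.
$$

One attention layer, in which each node attends to its antipode, followed by a product and a sum readout, solves this task.

The example also shows that Theorem 3.3 is sharp. We have $\mathsf{res}_{k,1}(f)^2\le\|\nabla^2f\|^2=2$, so letting $n\to\infty$ shows that the factor $\frac12$ in (3) cannot be lowered. We also have $\mathsf{res}_{k,n}(f)=0$, so the width cannot be $o(r)$.

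**What the Broadcast Adds.** A graph-level MPNN already pools once, at its readout. A VN additionally returns pooled information to the nodes. Theorem 3.3 bounds the cost of removing this feedback, and the bound is attained.

**Proposition 4.2.** *For all $D\ge2$ and $m,r\ge1$, there is a task $f=f_D$ on a path with $\|f\|=1$ whose Hessian has rank at most $2(D-1)r$ everywhere, and for which the following holds. Every polynomial $g$ of degree at most $D$ computed by a readout network with $m$ layers and width $w$ satisfies*

$$
\|f-g\|^2\ge1-Dw/r^{D-1}.
$$

Thus, at bounded depth and small fixed error, tasks of degree $D$ and mixing rank $r$ have worst-case width $\Theta(r)$ with a VN and $\Theta(r^{D-1})$ without one. For bounded $r$, this gap is a constant.

**Corollary 4.3.** *Under the assumptions of Theorem 3.5, tasks solvable at width $O(1)$ are also solvable at width $O(1)$ by readout networks.*

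## 5 Conclusion

For smooth tasks on sparse graphs with Gaussian features, the width a VN needs is, up to constant factors, the approximate rank of the long-range mixing. This makes sensitivity analysis a sufficient criterion as well as a necessary one. It identifies the tasks on which attention has a representational advantage, and it quantifies the advantage of a VN over final pooling.

**Limitations and Future Work.** The constant in Theorem 3.3 comes from a compactness argument and is not explicit. Our networks use distinct positional encodings and unrestricted local maps, and we make no claims about training. The lower bounds assume $C^2$ maps. We leave open the extension to dense graphs and to strongly dependent features.

## A Outline of the Appendix

Each Hermite component of a task is a tensor. Small residual mixing implies that any two of its indices, when they sit at distant nodes, can be separated by cuts of approximately low rank. The cuts for different pairs may cross. Appendix B replaces them by nested cuts. Appendix C shows that a VN can evaluate the resulting trees from the leaves upwards, and proves the results of Section 3. Appendix D proves those of Section 4.

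The tree theorem is modelled on Gomory & Hu (1961) and on the min-cut formula for assisted entanglement (Horodecki et al., 2007). Lemma B.2 adapts the contraction argument of Lin et al. (2022). Lemma B.3 uses the fourth-moment estimate behind the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991). We use ultraproducts in the manner of Elek & Szegedy (2012).

Kane (2012), De & Servedio (2014), Herry et al. (2024) and Jones (2026) give related decompositions of Gaussian polynomials. Karam (2023) studies how exact rank bounds for different partitions combine. What we need beyond these is a bound that stays linear as the rank grows, with additive squared errors.

## B A Tree Theorem for Tensors

**Setting.** Fix a finite set $I$ of *legs* and a nonprincipal ultrafilter on $\mathbb N$. For each $\nu\in\mathbb N$, suppose we are given finite-dimensional Euclidean spaces $H_a$ for $a\in I$, a probability space $\Omega$, and an integer $r\ge1$. We call these data a *system* and usually suppress $\nu$. A *constant* is a number independent of $\nu$ and of $\omega\in\Omega$.

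Write $H_S=\bigotimes_{a\in S}H_a$. Let $\operatorname{rk}_S$ denote the rank of a tensor viewed as a matrix in $H_S\otimes H_{I\setminus S}$. Operators on $H_S$ act on $H_I$ by tensoring with the identity.

Let $\mathcal H$ be the ultraproduct of the spaces $L^2(\Omega;H_I)$. Its elements are bounded sequences, with inner product $\lim_\nu\langle X_\nu,Y_\nu\rangle$ along the ultrafilter, modulo sequences of norm zero. It is a Hilbert space, and uniformly bounded sequences of operators act on it.

A *small projection on $S$* is a sequence of random orthogonal projections on $H_S$ of rank at most $Kr$, for some constant $K$. The join of two small projections is small. Hence the small projections on $S$ form an increasing net, which converges strongly to a projection $P_S$ on $\mathcal H$. Its range $\mathcal V_S$ is the closure of the set of elements that have a representative with $\operatorname{rk}_S\le Kr$ almost surely, for some constant $K$. In particular:

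- $\mathcal V_S=\mathcal V_{I\setminus S}$ and $\mathcal V_\emptyset=\mathcal H$;
- if $X\perp\mathcal V_S$, then every small projection on $S$ annihilates $X$.

A set *separates* $a$ and $b$ if it contains exactly one of them. A *hierarchy* is a family $\mathcal L$ of nonempty proper subsets of $I$, any two of which are nested or disjoint. It separates a graph $\Gamma$ on $I$ if the ends of each edge of $\Gamma$ are separated by some member. Define

$$
\mathcal V_{ab}=\overline{\sum_{S\text{ separates }a,b}\mathcal V_S},\qquad
\mathcal V_{\mathcal L}=\bigcap_{S\in\mathcal L}\mathcal V_S,\qquad
\mathcal T_\Gamma=\overline{\sum_{\mathcal L\text{ separates }\Gamma}\mathcal V_{\mathcal L}}.
$$

Clearly $\mathcal T_\Gamma\subseteq\mathcal V_{ab}$ for each edge $ab$ of $\Gamma$. Theorem B.4 is a quantitative converse.

**Lemma B.1.** *If $S$ and $S'$ are disjoint or nested, then $P_S$ and $P_{S'}$ commute.*

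*Proof.* Small projections on disjoint sets commute, and so do their strong limits. If $S\subseteq S'$, use $P_{S'}=P_{I\setminus S'}$. ∎

**Lemma B.2 (Uncrossing).** *For all $S,S'\subseteq I$, the subspaces $\mathcal V_S\cap\mathcal V_{S\setminus S'}^\perp$ and $\mathcal V_{S'}\cap\mathcal V_{S'\setminus S}^\perp$ are orthogonal.*

*Proof.* Put $A=S\setminus S'$, $M=S\cap S'$ and $A'=S'\setminus S$. Let $X$ and $Y$ be unit vectors in the two subspaces, and let $\eta>0$. Choose small projections $\Pi$ on $S$ and $\Pi'$ on $S'$ with $\|X-\Pi X\|\le\eta$ and $\|Y-\Pi'Y\|\le\eta$.

For fixed $\nu$ and $\omega$, write $\Pi=UU^\top$, where $U:\mathbb R^s\to H_A\otimes H_M$ is an isometry and $s\le Kr$. Reshape $U$ into a map $\widehat U:H_M\otimes\mathbb R^s\to H_A$. Then $\widehat U\widehat U^\top=\operatorname{tr}_M\Pi$ has trace $s$. Let $\Theta$ be its spectral projection for the eigenvalues above $\eta$. It has rank at most $Kr/\eta$, so it is a small projection on $A$. The map $W=(1-\Theta)\widehat U$ has operator norm at most $\sqrt\eta$. Define $U',s',\Theta',W'$ from $\Pi'$ in the same way.

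Consider the map

$$
U^\top(1-\Theta)(1-\Theta')U':\ H_A\otimes\mathbb R^{s'}\to\mathbb R^s\otimes H_{A'}.
$$

Its entry in row $(e,\alpha')$ and column $(\alpha,e')$ is $\sum_\mu W_{\alpha,(\mu,e)}W'_{\alpha',(\mu,e')}$. Up to reordering tensor factors, it is therefore $(W'\otimes1)(W^\top\otimes1)$, which has norm at most $\eta$. It follows that

$$
\|\Pi(1-\Theta)(1-\Theta')\Pi'\|_{\rm op}\le\eta.
$$

Since $\Theta X=0$ and $\Theta'Y=0$ in $\mathcal H$, we obtain

$$
|\langle X,Y\rangle|=|\langle X,(1-\Theta)(1-\Theta')Y\rangle|\le3\eta.
$$

Let $\eta\to0$. ∎

**Gaussian Contraction.** Let $B$ be a nonempty proper subset of $I$, and put $I'=I\setminus B$. Form a system on $I'$ by adding to $\Omega$ an independent standard Gaussian vector $\zeta\in H_B$. We mark the spaces of this system with primes. Contracting the legs in $B$ against $\zeta$ defines an isometry $J:\mathcal H\to\mathcal H'$, with adjoint $J^*L=\mathbb E_\zeta[L\otimes\zeta]$. For $S\subseteq I'$, contraction does not increase $\operatorname{rk}_S$, so $J\mathcal V_S\subseteq\mathcal V'_S$.

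**Lemma B.3.**

*(a) For $S\subseteq I'$, we have $J^*\mathcal V'_S\subseteq\mathcal V_S+\mathcal V_{I'\setminus S}$.*

*(b) For a hierarchy $\mathcal L$ on $I'$, we have $J^*\mathcal V'_{\mathcal L}\subseteq\sum_{\mathcal M}\mathcal V_{\mathcal M}$. Here $\mathcal M$ ranges over the hierarchies obtained by replacing some members of $\mathcal L$ by their complements in $I'$.*

*Proof.* (a) By Lemma B.1 the sum on the right is closed. It suffices to take $Z$ orthogonal to both summands and prove that $JZ\perp\mathcal V'_S$.

Slice a representative of $Z$ along an orthonormal basis of $H_B$, obtaining matrices $Z_j\in H_S\otimes H_{I'\setminus S}$. Put $\sigma^2=\sum_j|Z_j|^2$, a function of $\omega$, and fix $\eta>0$. The spectral projections of $\sum_jZ_jZ_j^\top$ and $\sum_jZ_j^\top Z_j$ for eigenvalues above $\eta\sigma^2/r$ have rank at most $r/\eta$. They therefore annihilate $Z$ in $\mathcal H$. Applying their complements gives another representative of $Z$. For this representative, keeping the original $\sigma$, both sums have trace at most $\sigma^2$ and operator norm at most $\eta\sigma^2/r$.

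Now $JZ$ is represented by $N=\sum_j\zeta_jZ_j$. Wick's formula gives

$$
\mathbb E_\zeta\operatorname{tr}\big[(NN^\top)^2\big]
=\Big|\sum_jZ_jZ_j^\top\Big|^2+\Big|\sum_jZ_j^\top Z_j\Big|^2+\sum_{i,j}\operatorname{tr}\big[(Z_iZ_j^\top)^2\big].
$$

The last sum is at most $\sum_{i,j}|Z_iZ_j^\top|^2=|\sum_jZ_j^\top Z_j|^2$. The whole expression is thus at most $3\eta\sigma^4/r$.

Let $\Pi$ be any projection on $H_S$ of rank at most $Kr$, possibly depending on $\zeta$. By Cauchy–Schwarz, $|\Pi N|^2\le\sqrt{Kr}\,|NN^\top|$. Hence $\|\Pi JZ\|^2\le\sqrt{3K\eta}\,\|Z\|^2$. Letting $\eta\to0$ proves (a).

(b) Let $T\in J^*\mathcal V'_{\mathcal L}$. Call the members of $\mathcal L$ and their complements in $I'$ *sides*. We first show that

$$
(1-P_A)(1-P_{A'})T=0\qquad\text{for all disjoint sides }A,A'.
\tag{6}
$$

Denote the left side by $X$. By (a) and Lemma B.1, $(1-P_A)T\in\mathcal V_{I'\setminus A}$. Since $A'\subseteq I'\setminus A$, Lemma B.1 gives $X\in\mathcal V_{I'\setminus A}\cap\mathcal V_{A'}^\perp$. By symmetry, $X\in\mathcal V_{I'\setminus A'}\cap\mathcal V_A^\perp$. Lemma B.2, applied to $I'\setminus A$ and $I'\setminus A'$, shows that $X\perp X$. This proves (6).

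Let $\mathcal S$ be any family of sides closed under complementation in $I'$. We claim that $T\in\sum_{\mathcal M}\mathcal V_{\mathcal M}$, where $\mathcal M$ ranges over the hierarchies consisting of one set from each complementary pair in $\mathcal S$. Taking all sides then proves (b).

We use induction on $|\mathcal S|$, the empty case being trivial. Let $A$ be minimal in $\mathcal S$. Any two sides are nested, are disjoint, or cover $I'$. By minimality, every member of $\mathcal S$ therefore contains $A$ or is disjoint from it. The members disjoint from $A$ include exactly one set from each pair. No two of them cover $I'$, so they form a hierarchy $\mathcal M_0$. By (6), $(1-P_A)T\in\mathcal V_{\mathcal M_0}$.

For the remaining part, apply the induction hypothesis to $\mathcal S\setminus\{A,I'\setminus A\}$ and write $T=\sum_{\mathcal M}T_{\mathcal M}$ with $T_{\mathcal M}\in\mathcal V_{\mathcal M}$. Each $\mathcal M\cup\{A\}$ is a hierarchy, and $P_AT_{\mathcal M}\in\mathcal V_{\mathcal M\cup\{A\}}$ by Lemma B.1. This proves the claim. ∎

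**Theorem B.4.** *In every system, for every graph $\Gamma$ on $I$ and every $T\in\mathcal H$,*

$$
\operatorname{dist}(T,\mathcal T_\Gamma)^2\le\sum_{ab\in\Gamma}\operatorname{dist}(T,\mathcal V_{ab})^2.
\tag{7}
$$

*Proof.* We use induction on $|I|$, over all systems at once. If $\Gamma$ has no edge, then $\mathcal T_\Gamma=\mathcal H$. If its only edge is $ab$, then $\mathcal T_\Gamma=\mathcal V_{ab}$. So assume that $\Gamma$ has at least two edges. Let $Q_{ab}$ and $Q_\Gamma$ be the projections onto $\mathcal V_{ab}$ and $\mathcal T_\Gamma$.

*Step 1: removing a set of legs.* Let $B$ be a nonempty proper subset of $I$. Let $\mathcal V_{ab}^B$ be the closed span of the $\mathcal V_S$ with $S$ disjoint from $B$ and separating $a,b$. Let $\mathcal T^B$ be the closed span of the $\mathcal V_{\mathcal L}$, where $\mathcal L$ separates $\Gamma-B$ and all its members are disjoint from $B$.

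We have $J\mathcal V^B_{ab}\subseteq\mathcal V'_{ab}$ for $a,b\notin B$. By Lemma B.3(b), we also have $J^*\mathcal T'_{\Gamma-B}\subseteq\mathcal T^B$. Since $J^*J=1$ and $J^*$ is a contraction, the induction hypothesis applied to $JT$ gives

$$
\operatorname{dist}(T,\mathcal T^B)^2\le\sum_{ab\in\Gamma-B}\operatorname{dist}(T,\mathcal V_{ab}^B)^2.
\tag{8}
$$

*Step 2: minimal sets of low rank.* Let $B$ be a nonempty independent set of $\Gamma$. Let $R_B$ be the projection onto

$$
\mathcal V_B\cap\bigcap_{\emptyset\ne B'\subsetneq B}\mathcal V_{B'}^\perp.
$$

By Lemma B.1, $R_B$ commutes with $P_S$ whenever $S$ contains $B$ or is disjoint from it. We claim that

$$
R_B\mathcal V_{ab}\subseteq\mathcal V_{ab}^B\qquad\text{for every }ab\in\Gamma.
\tag{9}
$$

Let $S$ separate $a,b$. If $S$ contains $B$ or is disjoint from it, then $R_B\mathcal V_S\subseteq\mathcal V_S=\mathcal V_{I\setminus S}\subseteq\mathcal V^B_{ab}$.

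Otherwise, both $S$ and its complement meet $B$. Since $B$ is independent, we may assume $a\notin B$. After complementing $S$ if necessary, we may also assume $a\in S$. Now $B\setminus S$ is a nonempty proper subset of $B$, so $R_B=R_BP_B(1-P_{B\setminus S})$. Lemma B.2 gives

$$
(1-P_{S\setminus B})R_BP_S=R_B\,P_B(1-P_{B\setminus S})\,(1-P_{S\setminus B})P_S=0.
$$

Thus $R_B\mathcal V_S\subseteq\mathcal V_{S\setminus B}$. The set $S\setminus B$ separates $a,b$, which proves (9). As $R_B$ is self-adjoint and preserves $\mathcal V_{ab}$, it commutes with $Q_{ab}$ for every $ab\in\Gamma$.

*Step 3: (7) holds on the range of $R_B$.* Let $T=R_BT$. By (9), $\operatorname{dist}(T,\mathcal V^B_{ab})\le\operatorname{dist}(T,\mathcal V_{ab})$. If $\mathcal L$ occurs in the definition of $\mathcal T^B$, then $\mathcal L\cup\{B\}$ is a hierarchy that separates $\Gamma$. Hence $P_B\mathcal T^B\subseteq\mathcal T_\Gamma$ by Lemma B.1. Since $P_BT=T$, (8) implies (7).

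In particular, let $Y\in\mathcal T_\Gamma$. Then $R_BY\in\mathcal V_{ab}$ for every edge $ab$, so the case just proved gives $R_BY\in\mathcal T_\Gamma$. Thus $R_B$ also commutes with $Q_\Gamma$.

*Step 4: (7) holds if $R_BT=0$ for every nonempty independent set $B$.* We first show by induction on $|B|$ that $P_BT=0$ for all such $B$. If $P_{B'}T=0$ for all nonempty $B'\subsetneq B$, then Lemma B.1 gives $P_BT=R_BT=0$.

Since $\Gamma$ has two edges, there is a leg $c$ such that $\Gamma-c$ has an edge. Every hierarchy in the definition of $\mathcal T^{\{c\}}$ is then nonempty. Any minimal member of it is independent, because no member separates two of its elements. Hence $T\perp\mathcal T^{\{c\}}$.

Taking complements shows that $\mathcal V^{\{c\}}_{ab}=\mathcal V_{ab}$. So (8) bounds $\|T\|^2$ by the right side of (7).

*Step 5: conclusion.* The self-adjoint operator

$$
\Delta=\sum_{ab\in\Gamma}(1-Q_{ab})-(1-Q_\Gamma)
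$$

commutes with every $R_B$. So does its spectral projection $\Theta$ for $(-\infty,0)$. Every nonzero $T$ in the range of $\Theta$ has $\langle\Delta T,T\rangle<0$, and therefore violates (7). Step 3 now forces $R_B\Theta=0$ for all $B$, and Step 4 then forces $\Theta=0$. Thus $\Delta\ge0$, which is (7). ∎

## C Proofs of Results in Section 3

### C.1 The Hessian of a Network

*Proof of Lemma 3.2.* Treat the earlier pooled vectors as free parameters. Then $z^{(\ell)}=\Phi^{(\ell)}(x,z^{(<\ell)})$, where, for fixed parameters, $\Phi^{(\ell)}$ is a sum of functions of balls of radius $m$. The partial Hessians $\Phi^{(\ell)}_{xx}$ vanish on pairs at distance greater than $2m$.

Fix $x$, and let $N$ be the kernel of the Jacobian of $x\mapsto(z^{(1)},\dots,z^{(m)})$. Its codimension is at most $mw$. For $v,v'\in N$, the chain rule gives

$$
\nabla^2z^{(\ell)}[v,v']=\Phi^{(\ell)}_{xx}[v,v']+\Phi^{(\ell)}_z\,\nabla^2z^{(<\ell)}[v,v'],\qquad
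\nabla^2g[v,v']=\rho_z\,\nabla^2z[v,v'].
$$

By induction, $\nabla^2g$ agrees on $N\times N$ with a linear combination $M$ of the components of the $\Phi^{(\ell)}_{xx}$. A bilinear form that vanishes on $N\times N$ has rank at most $2mw$. ∎

### C.2 Distance Masks and Tree Tensors

The first lemma is a form of the distance sketches of Esperet et al. (2022).

**Lemma C.1.** *For all $k,\beta$ and $\eta>0$ there is a $t$ with the following property. If $\mathsf{hub}_k(G)\le\beta$ and $\mu$ is a finite measure on $V\times V$, then some $0/1$ matrix $F'\le F$ has at most $t$ distinct rows and satisfies $\mu(F'\ne F)\le\eta\,\mu(V\times V)$.*

*Proof.* Colour the nodes independently and uniformly with $s=\lceil\beta^2/\eta\rceil$ colours. Label node $i$ by the set of pairs $(\text{colour of }u,\operatorname{dist}(i,u))$, where $u$ ranges over its hubs within distance $k$. There are at most $t=2^{s(k+1)}$ labels.

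Set $F'_{ij}=0$ if the labels of $i$ and $j$ contain pairs with the same colour whose distances sum to at most $k$. Otherwise set $F'_{ij}=1$. Then $F'\le F$. If $F_{ij}=1$ and $F'_{ij}=0$, then a hub of $i$ and a different hub of $j$ have the same colour. This has probability at most $\beta^2/s\le\eta$. Average over $\mu$ and fix a good colouring. ∎

From now on every leg carries the space $\mathbb R^{nd}$, so each of its indices sits at a node. Let $F_{ab}$ be the projection that keeps the entries whose indices on legs $a$ and $b$ sit at distance greater than $k$. The analogous operator $F'_{ab}$ is a sum of at most $t$ products of single-leg projections. It therefore multiplies every $\operatorname{rk}_S$ by at most $t$.

Let $\mathcal L$ be a hierarchy on $I=\{1,\dots,p\}$. The *children* of $S\in\mathcal L\cup\{I\}$ are the maximal members of $\mathcal L$ strictly inside $S$. The *bag* of $S$ is $S$ minus its children. Two legs share a bag exactly when no member of $\mathcal L$ separates them.

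We call $Y$ a *local tree tensor of rank $R$* if there is a hierarchy $\mathcal L$ such that:

- $\operatorname{rk}_SY\le R$ for all $S\in\mathcal L$;
- $F_{ab}Y=0$ whenever $a$ and $b$ share a bag.

**Lemma C.2.** *Let $Y$ be a local tree tensor of order $p\ge2$ and rank $R$. Fix $\xi_1,\dots,\xi_p\in\mathbb R^{nd}$ and put $y_a=x/\sqrt p+\xi_a$. Then the polynomial $\langle Y,y_1\otimes\dots\otimes y_p\rangle$ is computed by an MPNN + VN with $k+p$ layers and width $pR$. It is also computed by a readout network with $k+1$ layers and width $pR^{p-1}$.*

*Proof.* We use the hierarchical representation of $Y$ (Grasedyck, 2010). For $S\in\mathcal L\cup\{I\}$, let $U_S\subseteq H_S$ be spanned by the contractions of $Y$ over the legs outside $S$. Its dimension is at most $R$, and $U_I$ is spanned by $Y$. Choose orthonormal bases $(e_{S,\alpha})_\alpha$.

For each child $S'$ of $S$ we have $Y\in U_{S'}\otimes H_{I\setminus S'}$. Hence $U_S\subseteq H_{\mathrm{bag}(S)}\otimes\bigotimes_{S'}U_{S'}$, and we can write

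$$
e_{S,\alpha}=\sum_\gamma K_{S,\alpha,\gamma}\otimes\bigotimes_{S'}e_{S',\gamma_{S'}}.
$$

Put $v_{S,\alpha}=\langle e_{S,\alpha},\bigotimes_{a\in S}y_a\rangle$ and $\kappa_{S,\alpha,\gamma}=\langle K_{S,\alpha,\gamma},\bigotimes_{a\in\mathrm{bag}(S)}y_a\rangle$. Then

$$
v_{S,\alpha}=\sum_\gamma\kappa_{S,\alpha,\gamma}\prod_{S'}v_{S',\gamma_{S'}}.
\tag{10}
$$

Each $K_{S,\alpha,\gamma}$ is a contraction of $Y$, so it is supported on tuples of nodes at pairwise distance at most $k$. Group the terms of $\kappa_{S,\alpha,\gamma}$ by the node $i$ at which the first leg of the bag sits. Each group depends only on the features within distance $k$ of $i$. If the bag is empty, then $\kappa_{S,\alpha,\gamma}$ is a constant, which we assign to one fixed node.

In the first $k$ layers, each node uses the positional encodings to collect the features within distance $k$. Once the values of the children of $S$ have been broadcast, (10) is a sum of quantities known to individual nodes, so one pooling computes it. We process the sets by their height in the tree. There are at most $p$ heights and at most $p$ sets of each height. This proves the first claim.

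For the second claim, pool all the $\kappa_{S,\alpha,\gamma}$ with nonempty bags at once, and evaluate (10) in the readout. There are at most $p$ such bags. For each of them, the children of $S$, together with $I\setminus S$ if $S\ne I$, are disjoint nonempty sets outside the bag. So there are at most $p-1$ of these sets, and at most $R^{p-1}$ choices of $(\alpha,\gamma)$. ∎

### C.3 Proof of Theorem 3.3

Let $\mathrm{He}_p(x)$ be the Hermite tensor, which satisfies $\mathbb E[\varphi\,\mathrm{He}_p]=\mathbb E\nabla^p\varphi$ for polynomials $\varphi$. For a scalar or matrix-valued $\varphi$, put $\mathsf C_p\varphi=\mathbb E[\varphi\otimes\mathrm{He}_p]/\sqrt{p!}$. The adjoint $\mathsf C_p^*$ is a contraction into the functions of Hermite degree $p$. We use the standard identities

$$
\sum_p|\mathsf C_p\varphi|^2=\|\varphi\|^2,\qquad
f_p=\mathsf C_p^*\mathsf C_pf,\qquad
\mathsf C_{p-2}\nabla^2f=\sqrt{p(p-1)}\,\mathsf C_pf.
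\tag{11}
$$

If $\zeta_1,\dots,\zeta_p$ are independent standard Gaussian vectors and $x=\sum_a\zeta_a/\sqrt p$, then integrating by parts once in each $\zeta_a$ gives

$$
\mathrm{He}_p(x)=p^{p/2}\,\mathbb E[\zeta_1\otimes\dots\otimes\zeta_p\mid x].
\tag{12}
$$

Suppose that the theorem fails for some $k,\beta,D,\varepsilon$. For each $\nu$, choose a counterexample $(G,d,r,f)$ to the statement with $C=\nu$. Affine functions are computed exactly at width one, so we may normalize $\|\nabla^2f\|=1$. Let $\delta=\lim_\nu\mathsf{res}_{k,r}(f)$.

For $2\le p\le D$, the tensors $T_p=\mathsf C_pf$ are symmetric and bounded. We regard $T_p$ as an element of the system with $p$ legs and trivial $\Omega$.

*Step 1: the masks commute with every $P_S$.* Let $X$ be a bounded sequence with $\operatorname{rk}_SX\le Kr$. Let $\mu(i,j)$ be the squared norm of the entries of $X$ whose legs $a,b$ sit at $i,j$. By Lemma C.1, $F_{ab}X$ is within $\sqrt\eta\,\|X\|$ of a sequence with $\operatorname{rk}_S\le tKr$. As $\eta$ is arbitrary, $F_{ab}$ preserves $\mathcal V_S$. Being self-adjoint, it commutes with $P_S$. It therefore also commutes with all the projections $Q_{a'b'}$ and $Q_\Gamma$.

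*Step 2: from mixing to cuts.* Choose a measurable $L(x)$ of rank at most $r$ that attains the infimum in Definition 3.1 to within $1/\nu$. For instance, take the first suitable matrix in a countable dense subset of the matrices of rank at most $r$. Put $Z=F\circ(\nabla^2f-L)$, so that $\lim_\nu\|Z\|=\delta$.

The sequence $X=F\circ L=F\circ\nabla^2f-Z$ is bounded in $L^2$, although $L$ need not be. For every $F'\le F$ we have $F'\circ X=F'\circ L$. Lemma C.1 thus approximates $X$, to any fixed accuracy, by random matrices of rank at most $tr$. So $X\in\mathcal V_{\{1\}}$ in the two-leg system whose probability space is that of $x$.

By (12), $\mathsf C_{p-2}X$ is, up to a constant factor, obtained as follows. Substitute for $x$ a normalized sum of $p-2$ independent Gaussian vectors, and apply one map $J^*$ for each of them. By Lemma B.3(a), each such map sends the space of a set separating legs $1,2$ into a sum of two spaces of the same kind. Hence $\mathsf C_{p-2}X\in\mathcal V_{12}$ for $p\ge3$.

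For $p=2$ we have $\mathsf C_0X=\mathbb EX$, and we argue directly. The mean of a random matrix $X'$ of rank at most $Kr$ has nuclear norm at most $\sqrt{Kr}\,\|X'\|$. Moreover, truncating the singular value decomposition shows that

$$
\inf_{\operatorname{rank}N\le R}|M-N|\le|M|_*/\sqrt R,
\tag{13}
$$

where $|\cdot|_*$ is the nuclear norm. Taking $R$ to be a large constant multiple of $r$ gives $\mathbb EX'\in\mathcal V_{12}$. By continuity, $\mathbb EX\in\mathcal V_{12}$.

By (11), $\sqrt{p(p-1)}\,F_{12}T_p=\mathsf C_{p-2}X+\mathsf C_{p-2}Z$. Put $\delta_p=\lim_\nu|\mathsf C_{p-2}Z|$. Using the symmetry of $T_p$, we obtain for all $a\ne b$

$$
\|(1-Q_{ab})F_{ab}T_p\|^2\le\frac{\delta_p^2}{p(p-1)},\qquad\text{where}\quad\sum_{p=2}^D\delta_p^2\le\delta^2.
\tag{14}
$$

*Step 3: from cuts to trees.* For each graph $\Gamma$ on the $p$ legs, put

$$
M_\Gamma=\prod_{ab\in\Gamma}F_{ab}\prod_{ab\notin\Gamma}(1-F_{ab}).
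$$

These projections are mutually orthogonal and sum to the identity. Those with $ab\in\Gamma$ sum to $F_{ab}$. Let $Y_p=\sum_\Gamma M_\Gamma Q_\Gamma T_p$. Step 1, Theorem B.4 and (14) give

$$
\begin{aligned}
\|T_p-Y_p\|^2
&=\sum_\Gamma\|(1-Q_\Gamma)M_\Gamma T_p\|^2
\le\sum_\Gamma\sum_{ab\in\Gamma}\|(1-Q_{ab})M_\Gamma T_p\|^2\\
&=\sum_{a<b}\|(1-Q_{ab})F_{ab}T_p\|^2\le\tfrac12\delta_p^2.
\end{aligned}
\tag{15}
$$

The element $Y_p$ is a limit of finite sums of elements $Y\in M_\Gamma\mathcal V_{\mathcal L}$, where $\mathcal L$ separates $\Gamma$. Such a $Y$ lies in $\mathcal V_{\mathcal L}$ by Step 1. Two legs $a,b$ in the same bag are not adjacent in $\Gamma$, so $F_{ab}Y=0$.

For each $S\in\mathcal L$, choose a small projection on $S$ that moves $Y$ by at most $\eta$. Apply these projections in order of decreasing $|S|$. Then apply $1-F_{ab}$ for all pairs $a,b$ that share a bag. The result is within $|\mathcal L|\eta$ of $Y$. Every operator applied after the projection on $S$ acts entirely inside $S$ or entirely outside it, and so does not increase $\operatorname{rk}_S$. The result is therefore a bounded sequence of local tree tensors of rank $O(r)$.

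Consequently there are tensors $Y'_p$, each a sum of a constant number of local tree tensors of bounded norm and rank $O(r)$, such that

$$
\lim_\nu\Big\|f_{\le D}-f_{\le1}-\sum_{p=2}^D\mathsf C_p^*Y'_p\Big\|^2\le\sum_{p=2}^D\|T_p-Y'_p\|^2\le\tfrac12\delta^2+\tfrac12\varepsilon.
\tag{16}
$$

*Step 4: from trees to networks.* Let $Y$ be one of these local tree tensors, of order $p$. In (12), write $\zeta_a=x/\sqrt p+\xi_a$. The Gaussian vector $\xi=(\xi_a)_a$ is uncorrelated with $x$, and hence independent of it. With $c_p=p^{p/2}/\sqrt{p!}$,

$$
\mathsf C_p^*Y(x)=c_p\,\mathbb E_\xi\Big\langle Y,\bigotimes_a\big(x/\sqrt p+\xi_a\big)\Big\rangle.
$$

The inner product has second moment $|Y|^2$ over $(x,\xi)$. Replacing $\mathbb E_\xi$ by an average over $s$ independent samples gives expected squared $L^2$ error at most $c_p^2|Y|^2/s$. Fix samples that achieve this bound.

Make this replacement for every tree, and add $f_{\le1}$. We obtain a polynomial $g$ of degree at most $D$. By (16), for a sufficiently large constant $s$,

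$$
\lim_\nu\|f_{\le D}-g\|^2\le\tfrac12\delta^2+\tfrac34\varepsilon.
$$

Run the networks of Lemma C.2 in parallel, with one more pooled coordinate for $f_{\le1}$. This computes $g$ in both required ways, with widths at most $K'r$ and $K'r^{D-1}$ for a constant $K'$. Inequality (3) holds for a set of $\nu$ in the ultrafilter, and so for some $\nu>K'$. This contradicts the choice of the counterexamples. ∎

### C.4 Necessity and the Characterization

*Proof of Proposition 3.4.* Take $k=2m$. By Lemma C.1, there is a mask $F'\le F$ such that $X=F'\circ\nabla^2g$ satisfies

$$
\|F\circ\nabla^2g-X\|\le\tfrac\eta2\|\nabla^2g\|.
$$

The mask has at most $t=t(m,\beta,\eta)$ distinct rows. By Lemma 3.2, $X$ has rank at most $2mwt$ at every input.

Let $O_s$ be the Ornstein–Uhlenbeck semigroup. It multiplies the component of degree $p$ by $e^{-sp}$, it is an averaging operator that preserves the Gaussian measure, and $\nabla^2O_sg=e^{-2s}O_s\nabla^2g$. By convexity of the nuclear norm,

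$$
\mathbb E|O_sX|_*^2\le\mathbb E|X|_*^2\le2mwt\,\|\nabla^2g\|^2.
$$

Apply (13) with $R=Cw$ and $C=\lceil8mt/\eta^2\rceil$. This gives $\mathsf{res}_{2m,Cw}(O_sg)\le\eta\|\nabla^2g\|$ for every $s>0$.

The inequalities $(1-e^{-sp})^2\le sp$ and $pe^{-sp}\le1/s$ give

$$
\|\nabla^2(f-O_sg)\|\le\|\nabla^2(f-O_sf)\|+\|\nabla^2O_s(f-g)\|\le\sqrt s\,\Lambda(f)+\|f-g\|/s.
$$

Apply (2) and take $s=(\|f-g\|/\Lambda(f))^{2/3}$, passing to a limit if either quantity vanishes. ∎

*Proof of Theorem 3.5.* Assume (5), and note that $\|\nabla^2f_n\|\le\Lambda(f_n)$. Apply (4) with $k=K$ and $r=Kr_n$, for large $K$ and small $\varepsilon$. This gives any prescribed accuracy with bounded depth and width $O(r_n)$. The Hessians are uniformly bounded, because

$$
\|\nabla^2g_n\|\le\|\nabla^2f_n\|+D\|f_n-g_n\|.
$$

Conversely, suppose the tasks are solvable at width $O(r_n)$. Given $\varepsilon$, take networks with constant $C$, and apply Proposition 3.4 with $\eta=\varepsilon/C$. For some $K$ independent of $n$,

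$$
\mathsf{res}_{K,Kr_n}(f_n)\le2\Lambda(f_n)^{2/3}\varepsilon^{1/3}+\varepsilon.
$$

The left side is nonincreasing in $K$, and $\varepsilon$ is arbitrary. Hence (5) holds. ∎

## D Proofs of Results in Section 4

We use the following observation twice. If $\|f\|=1$ and $|\langle f,g\rangle|\le c\|g\|$, then $\|f-g\|^2\ge1-c^2$.

*Proof of Proposition 4.1.* We have $f=\frac12x^\top Ax$, where $A$ is $\sqrt{2/n}$ times the antipodal permutation matrix. Thus $\|f\|=1$. Since $\operatorname{tr}A=0$, Gaussian integration by parts gives $\langle f,g\rangle=\frac12\mathbb E\langle A,\nabla^2g\rangle$.

Cut the cycle into four equal arcs. The matrix $A$ is supported on the four blocks that join an arc to the opposite arc. Opposite arcs are at distance greater than $2m$. By Lemma 3.2, each of the corresponding blocks of $\nabla^2g$ has rank at most $2mw$. Their nuclear norms therefore sum to at most $\sqrt{8mw}\,|\nabla^2g|$. Hence

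$$
|\langle f,g\rangle|\le2\sqrt{mw/n}\,\|\nabla^2g\|\le2D\sqrt{mw/n}\,\|g\|.\qquad∎
$$

*Proof of Proposition 4.2.* Put $q=D-1$. Take a path whose ends are at distance greater than $2m$, and take $d\ge\max(qr,r^q)$. Among the features of the first end, select disjoint blocks $v_1,\dots,v_q\in\mathbb R^r$. Among those of the other end, select a block $M\in(\mathbb R^r)^{\otimes q}$. Define

$$
f=r^{-q/2}\langle M,v_1\otimes\dots\otimes v_q\rangle.
$$

Then $f=f_D$ and $\|f\|=1$. Every nonzero entry of the Hessian lies in a row or column belonging to some $v_j$, so its rank is at most $2qr$.

Let $g=\rho(z)$ be computed by a readout network, with pooled vector $z\in\mathbb R^w$. The gradient $\nabla_Mg$ lies in the row space of $\partial z/\partial M$. This space has dimension at most $w$. It depends only on the features within distance $2m$ of the second end, and so is independent of $v_1,\dots,v_q$.

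The vector $\nabla_Mf=r^{-q/2}v_1\otimes\dots\otimes v_q$ has second-moment matrix $r^{-q}\,\mathrm{Id}$. Its projection onto that row space thus has mean square at most $w/r^q$. Since $f$ is linear in $M$, integration by parts gives

$$
|\langle f,g\rangle|=\big|\mathbb E\langle\nabla_Mf,\nabla_Mg\rangle\big|\le\sqrt{w/r^q}\,\|\nabla g\|\le\sqrt{Dw/r^q}\,\|g\|.\qquad∎
$$

*Proof of Corollary 4.3.* By Theorem 3.5, condition (5) holds with $r_n=1$. Repeat the first half of its proof, using part 2 of Theorem 3.3. The resulting width $CK^{D-1}$ is independent of $n$. ∎
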